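# Optimal Mistake Bounds for Inverse Reinforcement Learning in Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Inverse Reinforcement Learning in a Contextual MDP whose reward is bilinear in a $d$-dimensional context and $k$ state features. Contexts are adversarial, and an expert gives a demonstration whenever the agent is not $\epsilon$-optimal. Korsunsky et al. bounded the number of such mistakes by $O(d^2k^2\log(dk/\epsilon))$, and standard cutting-plane methods reduce this to $O(dk\log(1/\epsilon))$. We prove two results. (1) A deterministic agent that replays past demonstrations makes at most $(C/\epsilon)^{(d-1)/2}$ mistakes, for an absolute constant $C$, whatever the number of features, states and actions. (2) The smaller of the last two bounds is the minimax rate, up to absolute constant factors in the count and in $\epsilon$. For the narrower class of features in $[0,1/k]^k$, we determine the minimax rate up to an absolute constant factor.

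## 1 Introduction

We consider an agent that faces the same controlled system many times, with an objective that changes according to an observed context. For example, a clinician may weigh the same physiological measurements differently for patients of different ages. The agent does not know how the context determines the objective, and it learns from an expert who steps in when the agent's policy is inadequate. Each intervention is costly, so we want as few as possible.

Korsunsky et al. [2019] formalized this task as Contextual Inverse Reinforcement Learning (COIRL). Adapting the ellipsoid algorithm of Amin et al. [2017], they proved that $O(d^2k^2\log(dk/\epsilon))$ interventions suffice for $d$-dimensional contexts and $k$ features. They also asked for a lower bound. The lower bound of Amin et al. does not apply directly, because its adversary adds a new, known reward to each task.

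COIRL is an instance of online inverse linear optimization in dimension $dk$, so general methods improve on the ellipsoid. Cutting at the centroid, as in [Gollapudi et al., 2021], gives $O(dk\log(1/\epsilon))$ mistakes. The cumulative regret of that problem was recently settled at the square root of the dimension [Cai et al., 2026; Sakaue, 2026; Gupta et al., 2026]. The mistake bounds that follow from all of these results grow polynomially with $k$. Yet $k$ can be very large while $d$ is small. With tabular rewards, for instance, $k$ is the number of states.

One can avoid $k$ by reusing the policy demonstrated at the nearest earlier context. A packing argument then gives $(C/\epsilon)^{d-1}$ mistakes; see [Barreto et al., 2017; Beygelzimer et al., 2019] for arguments of this kind. Convex approximation shows that, for fixed $d$, a library of only $O(\epsilon^{-(d-1)/2})$ policies can serve every context [Dudley, 1974; Bronshteyn and Ivanov, 1975]. But building and using that library requires the values of the policies, which a COIRL agent never observes.

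We show that the smaller exponent is nevertheless attainable online, and we determine the minimax rate.

1. We give an algorithm with at most $(C/\epsilon)^{(d-1)/2}$ mistakes, with no logarithmic factor (Theorem 1).
2. We prove lower bounds showing that the better of this algorithm and classical linear methods is always optimal (Theorem 2). This answers the question of Korsunsky et al.

## 2 Problem formulation and notation

**Contextual MDPs:** We fix a finite MDP without a reward, with discount factor $\gamma$ and features $\phi(s)\in\mathbb R^k_{\ge0}$. As in [Korsunsky et al., 2019], policies are deterministic, and neither the transitions nor the initial distribution depend on the context. Contexts lie in the simplex $\Delta_{d-1}\subset\mathbb R^d$, with $d\ge2$. For an unknown $W^*\in[-1,1]^{d\times k}$, the value of a policy $\pi$ at context $c$ is
$$V^\pi(c)=c^TW^*\mu(\pi),\qquad \mu(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(s_t).$$

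**Normalization:** We distinguish two models.

- In the *$\ell_1$ model*, $\|\phi(s)\|_1\le1$. This includes tabular features. It gives $\|\mu(\pi)\|_1\le1$, which is the only property of the features used in the ellipsoid analysis.
- In the *box model*, $\phi(s)\in[0,1/k]^k$. This special case is the one written down by Korsunsky et al., who take features in $[0,1]^k$ and divide by $k$ to obtain that property.

**Online protocol:** In round $t$ the agent sees a context $c_t$ and plays a policy $\hat\pi_t$. The round is a *mistake* if $\max_\pi V^\pi(c_t)-V^{\hat\pi_t}(c_t)>\epsilon$. In that case, and only then, the expert reveals an optimal policy $\pi_t$. If the expert reveals only $\mu(\pi_t)$, the agent can use any policy with those feature expectations in place of $\pi_t$.

We write $N_1(d,k,\epsilon)$ and $N_{\rm box}(d,k,\epsilon)$ for the minimax expected number of mistakes in the two models. The agent may randomize, and it knows the MDP, the features and $\epsilon$. The worst case is over MDPs, matrices $W^*$, experts and context sequences.

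**Notation:** $C$ denotes an absolute constant that may change from line to line, and $\kappa,\kappa_0,\kappa_1,\kappa_2$ are positive absolute constants. We write $B_p$ for the unit $\ell_p$ ball, $|K|$ for the volume of a body $K$, and $K^\circ$ for its polar.

## 3 Methods

We first present the algorithm whose guarantee is independent of $k$. We then compare it with linear methods and state the minimax rates. The proofs are in the appendices.

### 3.1 A policy-reuse algorithm for COIRL

The algorithm does not estimate $W^*$. It learns which sets of contexts can share a demonstration. Put
$$m=d-1,\qquad \rho=\sqrt{\epsilon/2},\qquad q=5^m.$$
Represent a context by its first $m$ coordinates multiplied by $m$. The resulting point $x$ lies in $D=\{x\in\mathbb R^m_{\ge0}:\|x\|_1\le m\}$. Partition $\mathbb R^m$ into half-open grid cubes of side $\rho$, and call those that meet $D$ *tiles*. Translating and dividing by $\rho$ gives each tile local coordinates $z\in[0,1)^m$.

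A *cell of level $l$* in a tile $Q$ is a list of $q$ inequalities $\langle a,z\rangle\le b$ whose coefficients are integers of absolute value at most $2^l$. It contains the points of $Q$ that satisfy all of them. We use the levels $1\le l\le\lceil\log_2(96d/\rho)\rceil$, and different lists or levels count as different cells. A cell $E$ of level $l$ has initial weight
$$w_0(E)=2^{-l}(2^{l+1}+1)^{-qd}.$$
Thus the initial weights in each tile sum to at most one.

---

**Algorithm 1** Policy reuse for COIRL

**Initialize:** give every tile the weights $w=w_0$ and an empty library.

**For** $t=1,2,\dots$, observe $x_t$ and work in the tile that contains it:

1. Choose the library entry $(x_s,\pi_s)$ that maximizes the total weight of the cells containing both $x_s$ and $x_t$, and play $\pi_s$. If the library is empty, play any policy.
2. **If** the round is a mistake:
   - *Promote.* Let $\sigma_t$ be the total weight of the cells containing $x_t$. If $\sigma_t<1$, divide the weight of each of them by $\sigma_t$.
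   - *Erase.* If an entry $s$ was chosen, set to zero the weight of every cell containing both $x_s$ and $x_t$.
   - Add $(x_t,\pi_t)$ to the library.

---

**Theorem 1.** *Let $d\ge2$ and $0<\epsilon\le1$. In the $\ell_1$ model, and hence in the box model, Algorithm 1 makes at most*
$$(C/\epsilon)^{(d-1)/2}$$
*mistakes on every context sequence, including adaptive ones. The bound also holds if the demonstrations are only $\epsilon/4$-optimal.*

The algorithm uses neither the features nor the dynamics. The proof needs only that each $V^\pi$ is linear in $c$ and takes values in $[-1,1]$ on the simplex.

Promotion and erasure come from Winnow [Littlestone, 1988] and online set cover [Alon et al., 2003]. The difficulty here is that different cells recommend different demonstrations, while a mistake refutes only one recommendation. As a result, the bound for a tile that needs $J$ cells is nearly quadratic in $J$.

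Two facts make this affordable. First, at tile side $\rho$, the proportion of tiles that need $J$ cells decays roughly as $J^{-2}$. This is a version for convex functions of the volume-sensitive count of Macbeath regions of Arya et al. [2019], whose idea of using the Mahler volume we follow; see also [Arya et al., 2023]. Second, a random partition [Clarkson, 1987], used as in incidence geometry [Clarkson et al., 1990], brings the exponent of $J$ strictly below two. The sum over tiles then has no logarithmic loss.

### 3.2 The minimax number of mistakes

For small $k$, linear methods are better. The following bound combines the classical Perceptron and centroid arguments, and we do not claim it as new.

**Proposition 1.** *If $\|\mu(\pi)-\mu(\pi')\|_2\le\beta$ for all $\pi,\pi'$, then a deterministic agent makes $O(dk\log(1+\beta^2/\epsilon^2))$ mistakes.*

One may take $\beta=2$ in the $\ell_1$ model and $\beta=k^{-1/2}$ in the box model. Together, Theorem 1 and Proposition 1 are optimal.

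**Theorem 2.** *There are absolute constants $\kappa,C,k_0,\epsilon_0>0$ such that, for all $d\ge2$, $k\ge k_0$ and $0<\epsilon\le\epsilon_0$,*
$$\kappa\min\Big\{dk\log\frac1\epsilon,\ \Big(\frac\kappa\epsilon\Big)^{\frac{d-1}2}\Big\}\ \le\ N_1(d,k,\epsilon)\ \le\ \min\Big\{Cdk\log\frac1\epsilon,\ \Big(\frac C\epsilon\Big)^{\frac{d-1}2}\Big\},$$
*and, with absolute implied constants,*
$$N_{\rm box}(d,k,\epsilon)=\Theta\Big(\min\Big\{dk\log\Big(1+\frac1{k\epsilon^2}\Big),\ \epsilon^{-\frac{d-1}2}\Big\}\Big).$$
*The upper bounds are attained by deterministic agents. The lower bounds hold for randomized agents, with $\gamma=1/2$ and a context sequence fixed in advance.*

**Comparison with earlier bounds:** In the $\ell_1$ model, Theorem 1 halves the nearest-neighbor exponent for every $d$. It improves on $dk\log(1/\epsilon)$ by an arbitrarily large factor as $k$ grows.

In the box model, division by $k$ already lets the Perceptron achieve $d/\epsilon^2$. There, Theorem 1 improves the $k$-independent rates for $d=2,3,4$ from $\epsilon^{-1},\epsilon^{-2},\epsilon^{-2}$ to $\epsilon^{-1/2},\epsilon^{-1},\epsilon^{-3/2}$. For $d\ge5$, Theorem 2 shows that Proposition 1 cannot be improved in that model.

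## 4 Discussion

We determined how many expert interventions linear COIRL requires. The answer is the smaller of two costs: that of learning the reward parameters, and that of storing a near-optimal policy for every context. In the second regime, not observing values and not choosing contexts costs, in the worst case, only a constant factor in the accuracy.

Some questions remain. For fixed $d$, Algorithm 1 uses a number of arithmetic operations polynomial in $1/\epsilon$, but the degree is exponential in $d$. We do not know a practical algorithm with the same guarantee. In the $\ell_1$ model our bounds match up to a constant factor for each fixed $d$, but they do not identify the best constant inside the power. Finally, Theorem 1 uses the assumption that the dynamics do not depend on the context. Without it, the optimal value need not be convex in the context.

## A Covering the contexts by safe cells

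Let $U_\pi(x)=mV^\pi(c)$, extended affinely to $\mathbb R^m$. Since $W^*\mu(\pi)\in[-1,1]^d$, the gradient of $U_\pi$ lies in $[-2,2]^m$. Define
$$U=\max_\pi U_\pi,\qquad F(x)=U(x)+\tfrac12\|x\|_2^2,\qquad \delta=m\rho^2=m\epsilon/2.$$
A mistake at $x$ means $U(x)-U_\pi(x)>2\delta$. A demonstration at $x$ satisfies $U(x)-U_\pi(x)\le\delta/2$.

The analogue of a Macbeath region is the symmetric convex body
$$M(x)=\{u:F(x+u)+F(x-u)-2F(x)\le\delta\}.$$
The second difference in this definition lies between $\|u\|_2^2$ and $\|u\|_2^2+4\|u\|_1$. Hence
$$(\rho^2/5)B_\infty\subseteq M(x)\subseteq\sqrt\delta\,B_2.\tag{1}$$

Put $\omega=|B_2|$ and $v_0=|\sqrt\delta B_2|$. The estimate $2^m\le m^{m/2}\omega\le5^m$ gives $(2\rho)^m\le v_0\le(5\rho)^m$. The set $D'=2mB_1$ contains $D+\sqrt\delta B_2$, and therefore every tile. Since $|D'|\le(4e)^m$, there are at most $(4e/\rho)^m$ tiles.

**Lemma 1.** *(a) If $x',x''\in x+\frac14M(x)$, then a demonstration at $x'$ is not a mistake at $x''$.*

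*(b) If $x'\in x+\frac1{16}M(x)$, then $\frac14M(x)\subseteq M(x')\subseteq4M(x)$.*

*Proof.* Fix $g_0\in\partial F(x)$ and let
$$f(z)=F(z)-F(x)-\langle g_0,z-x\rangle.\tag{2}$$
This function is convex and nonnegative, vanishes at $x$, and has the same second differences as $F$. Hence $f\le\lambda\delta$ on $x+\lambda M(x)$ for $0\le\lambda\le1$.

(a) Let $\pi$ be the demonstration and put $z=2x'-x''\in x+\frac34M(x)$. Then $U_\pi(x'')=2U_\pi(x')-U_\pi(z)\ge2U(x')-\delta-U(z)$. Second differences of $U$ are at most those of $F$, so
$$U(x'')-U_\pi(x'')\le\delta+f(x'')+f(z)-2f(x')\le2\delta.$$

(b) If $x'\in x+\frac14M(x)$ and $u\in\frac14M(x)$, then $f(x'\pm u)\le\delta/2$, so $u\in M(x')$. This gives the first inclusion. Under the hypothesis of (b), it also gives $x\in x'+\frac14M(x')$. Exchanging $x$ and $x'$ yields the second inclusion. ∎

Call a cell *safe* if it is contained in $x+\frac14M(x)$ for some $x$. By Lemma 1(a), a safe cell is never erased.

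We use three classical facts about a convex body $K\subset\mathbb R^m$:

- $|K-K|\le4^m|K|$ [Rogers and Shephard, 1957].
- Some interior point $g$ satisfies $|K|\,|(K-g)^\circ|\le\omega^2$ [Santaló, 1949].
- If $K=-K$, then $|K|\,|K^\circ|\ge\kappa_0^m\omega^2$ [Bourgain and Milman, 1987].

**Lemma 2.** *For $v>0$, the set $X_v=\{x\in D':|M(x)|\le v\}$ has volume at most $C^m(v/v_0)^2$.*

*Proof.* Define
$$A(x)=\{g:F(z)\ge F(x)+\langle g,z-x\rangle-\delta\ \text{ for all }z\},\qquad T(g)=\{x:g\in A(x)\}.$$
These are the sections of a closed subset of $\mathbb R^{2m}$, and $A(x)$ is convex. Taking $z=x+\operatorname{sign}(g-x)$ shows that $\|g-x\|_1\le2m+m/2+\delta\le3m$ for $g\in A(x)$. So for $x\in D'$ we have $A(x)\subseteq5mB_1$, a set of volume at most $(10e)^m$.

*A small $M(x)$ forces a large $A(x)$.* Let $u$ be a boundary point of $M(x)$, and take $f$ from (2). Then $f(x+u)+f(x-u)=\delta$. Replacing $u$ by $-u$ if necessary, assume $f(x+u)\ge\delta/2$. Then $f(x+tu)+\delta\ge t\delta/2$ for all real $t$, by nonnegativity for $t\le1$ and by convexity for $t\ge1$.

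The Hahn–Banach theorem gives $h$ with $\langle h,u\rangle=\delta/2$ and $f(z)+\delta\ge\langle h,z-x\rangle$ for all $z$. Both $g_0$ and $g_0+h$ belong to $A(x)$. The support function of $A(x)-A(x)$ is therefore at least $\delta/2$ on the boundary of $M(x)$. Equivalently, $A(x)-A(x)\supseteq\frac\delta2M(x)^\circ$. For $x\in X_v$, the first and third facts give
$$|A(x)|\ge a:=(\kappa_0\delta/8)^m\omega^2/v=(\kappa_0/8)^mv_0^2/v.$$

*Many points of $A(x)$ have a small $T(g)$.* For $x\in X_v$, let $g_1$ be the point of $A(x)$ given by the second fact, and put $K=A(x)-g_1$. Take $g\in g_1+\frac12K$, $h\in\frac12K$ and $z\in T(g)$. Since $g+h\in A(x)$ and $g\in A(z)$,
$$F(z)\ge F(x)+\langle g+h,z-x\rangle-\delta,\qquad F(x)\ge F(z)+\langle g,x-z\rangle-\delta.$$
Adding these gives $\langle h,z-x\rangle\le2\delta$. Hence $T(g)\subseteq x+4\delta K^\circ$, and
$$|T(g)|\le(4\delta)^m\omega^2/a=(32/\kappa_0)^mv=:v'.$$

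Let $H=\{g\in5mB_1:|T(g)|\le v'\}$. We have shown that $|A(x)\cap H|\ge2^{-m}a$ for every $x\in X_v$. By Fubini's theorem,
$$2^{-m}a\,|X_v|\le\int_H|T(g)|\,dg\le(10e)^mv'.$$
Substituting $a$ and $v'$ proves the lemma. ∎

**Lemma 3.** *Let $\eta=1/(2m(m+1))$. Each tile $Q$ has a family $\mathcal E_Q$ of safe cells covering $Q\cap D$ such that the numbers $Z_Q=1+\sum_{E\in\mathcal E_Q}\ln(1/w_0(E))$ satisfy*
$$\sum_QZ_Q^{2-\eta}\le(C/\rho)^m.$$

*Proof.* **Covering.** Let $\lambda=1/272$. Choose a maximal set of points $p_i\in D$ for which the bodies $p_i+\lambda M_i$ are disjoint, where $M_i=M(p_i)$. By (1), this set is finite.

For any $x\in D$, the body $x+\lambda M(x)$ meets some $p_i+\lambda M_i$, say at $z$. Lemma 1(b) gives $M(x)\subseteq4M(z)\subseteq16M_i$. Hence $x\in p_i+17\lambda M_i=p_i+\frac1{16}M_i$. So the bodies $P_i=p_i+\frac1{16}M_i$ cover $D$.

**Counting.** Say that $i$ has class $j\ge0$ if $2^{-j-1}v_0<|M_i|\le2^{-j}v_0$. Let $n_{Q,j}$ be the number of class-$j$ bodies $P_i$ that meet $Q$. We claim that
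$$n_{Q,j}\le C^m2^j,\qquad \sum_Qn_{Q,j}\le C^m2^{-j}\rho^{-m}.\tag{3}$$

The disjoint bodies $p_i+\lambda M_i$ of class $j$ each have volume at least $\lambda^m2^{-j-1}v_0$. A tile has diameter $\sqrt\delta$, so by (1) those counted by $n_{Q,j}$ lie in one ball of radius $2\sqrt\delta$. This proves the first bound.

By Lemma 1(b), all the class-$j$ bodies $p_i+\lambda M_i$ lie in $X_v$ for $v=4^m2^{-j}v_0$. By Lemma 2, there are at most $C^m2^{-j}\rho^{-m}$ of them. Each $P_i$ meets at most $2^mv_0/\rho^m\le10^m$ tiles, which proves the second bound.

**Rounding.** Suppose that $P_i$ has class $j$ and meets $Q$. Let $z_i$ be the local coordinates of $p_i$, and let $K=M_i/\rho$. The body $K^\circ$ has a $\frac12$-net $\mathcal N\subset K^\circ$ in its own norm with at most $5^m=q$ points. This net satisfies
$$\tfrac12\|u\|_K\le\max_{a\in\mathcal N}\langle a,u\rangle\le\|u\|_K\quad\text{for all }u.$$

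For each $a\in\mathcal N$, multiply the inequality $\langle a,z\rangle\le\langle a,z_i\rangle+3/32$ by $16d$, and round its $d$ coefficients to the nearest integers. On $[0,1]^m$ the rounding error is at most $1/32$ in the original scale. Repeat inequalities if necessary to obtain $q$ of them. The resulting cell contains $Q\cap P_i$ and lies in $p_i+\frac14M_i$, so it is safe.

Since $P_i$ meets $Q$, we have $|\langle a,z_i\rangle|\le\|a\|_1+1/16$. The rounded coefficients are thus at most $16d(\|a\|_1+1)$ in absolute value, and we use the smallest level that allows them. We bound $\|a\|_1$ in two ways.

- By (1), $\|a\|_1\le5/\rho$. So the algorithm includes the required level.
- The body $K$ has volume at least $2^{-j-1}$. It lies in $\sqrt mB_2$ and in a slab of width $2/\|a\|_2$. Hence $2^{-j-1}\le2(2\sqrt m)^{m-1}/\|a\|_2$, which gives $\|a\|_1\le2^{j+1}(2\sqrt m)^m$.

The level is therefore $O(j+m\log(2m))$, and $\ln(1/w_0(E))\le C^m(j+1)$. Taking all these cells as $\mathcal E_Q$, we get
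$$Z_Q\le1+C^m\sum_j(j+1)n_{Q,j}.$$

**Summing.** Let $p=2-\eta$. By (3), $\sum_Qn_{Q,j}^p\le C^m2^{-\eta j}\rho^{-m}$. Minkowski's inequality gives
$$\Big(\sum_QZ_Q^p\Big)^{1/p}\le C^m\rho^{-m/p}\Big(1+\sum_{j\ge0}(j+1)2^{-\eta j/2}\Big).$$
The series is $O(\eta^{-2})=O(m^4)$, and this factor is absorbed in $C^m$. ∎

## B Proof of Theorem 1

The next lemma is a weak form of the cutting lemma of Clarkson [1987]. We prove it to control the dependence on $m$. A cell *splits* a group of points if it contains some of them but not all.

**Lemma 4.** *Give the cells of a tile nonnegative weights of total at most $Z$, where $Z\ge1$. Any finite collection of points of the tile can be partitioned into at most $Z$ groups such that the cells splitting any one group have total weight at most $R=9m^3qZ^{1-\eta}$.*

*Proof.* Let $n=\lfloor Z^{2\eta}\rfloor$. If $n<8m$, then $Z^\eta\le\sqrt{8m}$, so $Z\le R$ and one group suffices. Assume $n\ge8m$, and work in local coordinates.

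Each inequality with $a\ne0$ defines a hyperplane. Move it slightly outward, so that it contains none of the given points and no membership changes. Give it the weight of its cell. These hyperplanes have total weight at most $qZ$, and we may assume that the total is positive. If a cell splits a group, then one of its hyperplanes strictly separates two points of the group.

Draw $n-2m$ hyperplanes independently, in proportion to weight, and append the $2m$ facet hyperplanes of $[0,1]^m$. Call a point a *vertex* if it is the unique common point of some $m$ hyperplanes in this list. Call two vertices *far* if more than a fraction $\theta=6m/\sqrt n$ of the hyperplane weight strictly separates them.

Fix two $m$-subsets of the list's indices and condition on their hyperplanes. At least $n-4m\ge n/2$ independent draws remain. If the two subsets define far vertices, the probability that no draw strictly separates them is at most $e^{-\theta n/2}=e^{-3m\sqrt n}$. Since $n^{2m}e^{-3m\sqrt n}<1$, there is an outcome in which every far pair is strictly separated by a draw. Fix it.

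Given a point, intersect $[0,1]^m$ with the closed side containing that point of each drawn hyperplane. The extreme points of this polytope are vertices, and no two of them are far. By Carathéodory's theorem, the point lies in the convex hull of an $(m+1)$-tuple of them. Group the points by their tuples. There are at most $n^{m(m+1)}\le Z$ groups.

A hyperplane that strictly separates two points of a group also strictly separates two vertices of its tuple. Since $n\ge Z^{2\eta}/2$, such hyperplanes weigh at most $\binom{m+1}2\theta qZ\le6m^3qZ/\sqrt n\le R$. ∎

**Lemma 5.** *Algorithm 1 makes at most $63m^3qZ_Q^{2-\eta}$ mistakes in the tile $Q$.*

*Proof.* Write $Z=Z_Q$. Fix a finite horizon, and let $\mathcal T$ be the set of mistake rounds in $Q$ up to that horizon.

*Total weight.* No individual weight ever exceeds one. Each $x_t$ with $t\in\mathcal T$ lies in a cell of $\mathcal E_Q$, and these cells are never erased. So $\sigma_t>0$, and every promotion multiplies the weight of some cell of $\mathcal E_Q$ by $1/\sigma_t$. It follows that
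$$\sum_{t\in\mathcal T:\ \sigma_t<1}\ln(1/\sigma_t)\le Z-1.$$
A promotion adds total weight $1-\sigma_t\le\ln(1/\sigma_t)$.

Let $\bar w(E)$ be the largest weight that $E$ has at any moment, and let $e_t$ be the weight erased in round $t$. A weight never decreases until it is erased, and it stays zero afterwards. Therefore
$$\sum_E\bar w(E)\le Z,\qquad\sum_{t\in\mathcal T}e_t\le Z.\tag{4}$$

*Mistakes within one group erase weight.* Partition $\mathcal T$ by applying Lemma 4 to its contexts, with the weights $\bar w$. Let $I$ be any set of $b=\lceil2(1+R)\rceil$ rounds from one group. Take $t\in I$ other than the earliest, and consider the weights just after the promotion step of round $t$.

The cells containing $x_t$ weigh at least one. Promotion scales all of them equally, so the entry chosen in step 1 is still a maximizer. Hence, for each earlier $s\in I$, the cells containing both $x_s$ and $x_t$ weigh at most $e_t$. The cells that contain $x_t$ and no earlier context of $I$ therefore weigh at least $1-be_t$.

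Each such cell splits the group, and it arises in this way for only one $t\in I$. Summing over $t$ gives
$$b-1-b\sum_{t\in I}e_t\le R,\qquad\text{so}\qquad\sum_{t\in I}e_t\ge\tfrac12.$$

Divide each group into sets of $b$ rounds and at most one smaller remainder. By (4) there are at most $2Z$ full sets in total, and there are at most $Z$ remainders. So $\mathcal T$ has at most $3Zb\le3Z(3+2R)\le63m^3qZ^{2-\eta}$ elements. ∎

*Proof of Theorem 1.* By Lemmas 3 and 5, the number of mistakes is at most $63m^35^m(C/\rho)^m$. Since $\rho^2=\epsilon/2$, this is at most $(C/\epsilon)^{m/2}$ after enlarging $C$. ∎

## C Proof of Proposition 1

Identify $d\times k$ matrices with vectors in $\mathbb R^p$, where $p=dk$. The agent keeps an estimate $W_t$, plays optimally for it, and updates it only on mistakes. Index the mistakes by $t=1,\dots,n$, and set $a_t=c_t(\mu(\pi_t)-\mu(\hat\pi_t))^T$. Then
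$$\|a_t\|_2\le\beta,\qquad\langle W^*,a_t\rangle>\epsilon,\qquad\langle W_t,a_t\rangle\le0.$$

If $\beta\le\epsilon$, use $W_1=0$ and $W_{t+1}=W_t+a_t$. Then $n\epsilon\le\langle W^*,W_{n+1}\rangle\le\sqrt p\,\beta\sqrt n$. Hence $n\le p\beta^2/\epsilon^2\le p\log_2(1+\beta^2/\epsilon^2)$.

If $\beta>\epsilon$, let $W_t$ be the centroid of $K_t=\{W\in[-2,2]^p:\langle W,a_s\rangle\ge0\text{ for }s<t\}$. A halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [Grünbaum, 1960]. So $|K_{n+1}|\le(1-1/e)^n4^p$. On the other hand, $K_{n+1}\supseteq W^*+P$, where
$$P=\{u\in[-1,1]^p:|\langle u,a_t\rangle|\le\epsilon\text{ for all }t\le n\}.$$

Every section of $[-1,1]^{p+n}$ by a $p$-dimensional linear subspace has volume at least $2^p$ [Vaaler, 1979]. Apply this to the image of the map $u\mapsto(u,(\langle u,a_t\rangle/\epsilon)_t)$ to get
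$$|P|\ge2^p\det\Big(I+\epsilon^{-2}\sum_ta_ta_t^T\Big)^{-1/2}\ge2^p\Big(1+\frac{n\beta^2}{p\epsilon^2}\Big)^{-p/2}.$$
With $y=n/p$, the two volume bounds give
$$0.45\,y\le\ln2+\tfrac12\ln(1+y)+\tfrac12\ln(1+\beta^2/\epsilon^2).$$
Hence $y=O(\log(1+\beta^2/\epsilon^2))$. ∎

## D Proof of Theorem 2

We first prove a lower bound for a one-step problem. A *menu* is a known finite set of items $\psi\in\mathbb R^n$ with $\|\psi\|_1\le1$. At context $c$, the item $\psi$ has value $c^TY\psi$, for an unknown $Y\in\mathbb R^{d\times n}$. The protocol is that of Section 2, with items in place of policies and with accuracy $\alpha$.

As in [Amin et al., 2017], the agent must guess hidden numbers one digit at a time. Because our menu cannot change between rounds, each question is placed at its own location in the context space.

**Lemma 6.** *There are absolute constants $\alpha_0,\kappa_2>0$ with the following property. Let $0<\alpha\le\alpha_0$ and $0<h\le1$. Let $r,G,L$ be positive integers such that $r=d-1$ or $r\le d/2$, and*
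$$16^L\le\min\{\alpha^{-1/5},\,h/(24\alpha)\},\qquad GL\le(\kappa_2/\alpha)^{r/2}.$$
*Then there are a menu in dimension $n=2^{r+1}+2G$, a fixed context sequence and a random matrix $Y$ for which every agent makes at least $dGL/4$ mistakes in expectation. The first $2^{r+1}$ columns of $Y$ have entries $\pm1$, and all other entries lie in $[-h,h]$.*

*Proof.* **Contexts.** If $r=d-1$, let $I=[d]$ and $J_i=[d]\setminus\{i\}$. Otherwise let $I=\{r+1,\dots,d\}$ and $J_i=[r]$. In both cases $I$ has at least $d/2$ elements. Throughout this proof, write $\|x\|=\|x\|_2/\sqrt r$.

For $i\in I$ and $x\in[0,\frac12]^r$, let the context $c(i,x)$ put mass $x_j/(2r)$ on the $j$-th element of $J_i$. It puts the remaining mass, which is at least $3/4$, on $i$. Then
$$\|c(i,x)-c(i,x')\|_1\le\|x-x'\|.\tag{5}$$

Define $y(i,x)\in\mathbb R^d$ by placing $x_j-1$ at the $j$-th element of $J_i$ and zero elsewhere, and then subtracting $\|x\|^2/4$ from every entry. We have
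$$\langle c(i,x),\,y(i,x)-y(i',x')\rangle\ge\tfrac14\|x-x'\|^2.\tag{6}$$
For $i'=i$, expanding the left side gives equality. If $r\ne d-1$, then $y$ does not depend on its first argument. If $r=d-1$ and $i'\ne i$, then (6) follows from the case $i'=i$, because
$$\langle c(i,x),y(i',x')\rangle\le-\tfrac38-\tfrac14\|x'\|^2<-\tfrac14-\tfrac14\|x'\|^2\le\langle c(i,x),y(i,x')\rangle.$$

Let the first $2^{r+1}$ columns of $Y$ be all the sign vectors that are constant on the coordinates $r+1,\dots,d$. Each $y(i,x)/2$ is a convex combination of these columns. One of the columns is the all-ones vector.

**Locations.** Put $s=16\sqrt\alpha$ and $\Delta=\alpha^{1/4}$. A $\|\cdot\|$-ball of radius $s$ has volume at most $(5s)^r$. So a maximal $s$-separated subset of $[0,\frac12]^r$ has at least $(10s)^{-r}$ points.

Partition this cube into at most $\Delta^{-r}$ subcubes of side at most $\Delta$. Within each subcube, divide the points into *chains* of $L$ points. At most $L\Delta^{-r}$ points are left over. Since $L\le\frac1{20}\log_2(1/\alpha)$, this is at most $\frac12(10s)^{-r}$ when $\alpha_0$ is small.

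There are therefore at least $(20s)^{-r}/L$ chains. With $\kappa_2=320^{-2}$, we can select $G$ of them, denoted $(x^{g,1},\dots,x^{g,L})$ for $g\in[G]$. Each has $\|\cdot\|$-diameter at most $\Delta$.

**Hidden columns.** Draw independent fair bits $b_{g,i,l}$, and put $v_{g,i}=\sum_{l=1}^Lb_{g,i,l}4^{-l}\le1/3$. For each $g$, add to $Y$ two columns $w^g,u^g$, supported on $I$, that solve
$$\langle c(i,x^{g,1}),w^g\rangle=hv_{g,i},\qquad\langle c(i,x^{g,1}),u^g\rangle=hv_{g,i}^2\qquad(i\in I).$$
The matrix of these systems has diagonal entries at least $3/4$ and off-diagonal row sums at most $1/4$. So the solutions exist, and their entries lie in $[-h,h]$.

**The menu.** Let $\tau_l=6\cdot16^l\alpha$, and let $\Theta_l$ be the set of numbers $\sum_{j\le l}b_j4^{-j}$ with $b_j\in\{0,1\}$. For each $i\in I$, $g\in[G]$, $l\in[L]$ and $\theta\in\Theta_l$, include an item $(i,g,l,\theta)$ whose value at $c$ is
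$$\tfrac14\langle c,y(i,x^{g,l})\rangle+\tau_l\Big(\frac{2\theta\langle c,w^g\rangle-\langle c,u^g\rangle}h-\theta^2\Big).\tag{7}$$
Its coefficients on the columns of $Y$ do not depend on the hidden bits. Their absolute values sum to at most $\frac12+2\tau_L/h\le1$.

By (5), at the context $c(i,x)$, the second term of any item $(i',g,l,\theta)$ is within $2\tau_l\|x-x^{g,1}\|$ of $-\tau_l(\theta-v_{g,i})^2$. Since $\tau_L\le6\alpha^{4/5}$, we may choose $\alpha_0$ so that
$$2\tau_L\Delta\le\alpha/10,\qquad2\tau_L\le s/32.$$

**Forcing mistakes.** For each pair $(i,g)$, present the contexts $c(i,x^{g,l})$ in the order $l=1,\dots,L$. Consider one of these rounds. Let $\theta^*\in\Theta_l$ consist of the first $l$ digits of $v_{g,i}$, and let $\psi^*=(i,g,l,\theta^*)$. Since $|\theta^*-v_{g,i}|\le4^{-l}/3$, the second term of (7) for $\psi^*$ is at least $-\frac23\alpha-\frac1{10}\alpha\ge-\alpha$. The other items are of three kinds.

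- An item $(i',g,l,\theta)$ with $\theta\ne\theta^*$ has $|\theta-v_{g,i}|\ge\frac23 4^{-l}$. Its second term is at most $-\frac83\alpha+\frac1{10}\alpha$. By (6), it is worse than $\psi^*$ by more than $\alpha$.
- An item at another location, at distance $t\ge s$ from $x^{g,l}$, loses at least $t^2/16$ in the first term by (6). Its second term is at most $2\tau_L(t+\Delta)\le t^2/32+\alpha/10$. Since $t^2/32\ge8\alpha$, it is also worse than $\psi^*$ by more than $\alpha$.
- An item $(i',g,l,\theta^*)$ has the same second term as $\psi^*$. Its gap to $\psi^*$ is nonnegative and does not depend on the hidden bits.

Thus $\psi^*$ is optimal, and we let the expert demonstrate it. The feedback in this round is a function of the agent's choice and of $b_{g,i,1},\dots,b_{g,i,l}$. Consequently $b_{g,i,l}$ is independent of everything the agent has seen before the round. Avoiding a mistake requires guessing this bit, so each of the at least $dGL/2$ rounds is a mistake with probability at least $1/2$. ∎

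*Proof of Theorem 2.* **Upper bounds.** These follow from Theorem 1 and Proposition 1. In the box model, the factor $C^{(d-1)/2}$ is bounded by an absolute constant when $d\le5$. When $d\ge6$ and $\epsilon\le1/36$, the first term of the minimum is the smaller one, because
$$dk\ln\big(1+1/(k\epsilon^2)\big)\le d/\epsilon^2\le\epsilon^{-(d-1)/2}.$$

**From menus to MDPs.** Take $\gamma=1/2$ and an initial state with zero features. For each item $\psi$, one action leads from this state to an absorbing state with features $\phi_\psi$, specified below. A policy taking that action has $\mu=\phi_\psi/2$. The expert uses one fixed action in all absorbing states, so a demonstration reveals only its item. In both models $W^*$ will be a function of $Y$. A lower bound on average over $Y$ then gives the same bound for some fixed $W^*$.

**The $\ell_1$ model.** If $2n\le k$, set $\phi_\psi=(\psi^+,\psi^-,0)$ and $W^*=(Y,-Y,0)$, where $\psi^\pm$ are the positive and negative parts of $\psi$. Values in the MDP are half the menu values. We apply Lemma 6 with $\alpha=2\epsilon$, $h=1$ and $L=\lfloor\frac1{20}\log_2(1/\alpha)\rfloor$, and we assume $k\ge16$.

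- If $2^d\le k/4$, take $r=d-1$ and $G=\lfloor\min\{k/8,(\kappa_2/\alpha)^{r/2}/L\}\rfloor$. This is at least one when $\epsilon_0$ is small.
- Otherwise take $r=\lfloor\frac12\log_2(k/4)\rfloor$ and $G=\lfloor k/8\rfloor$. Then $1\le r\le d/2$ and $2^{r+1}\le\sqrt k\le k/4$. Also $GL\le2\cdot4^rL\le(\kappa_2/\alpha)^{r/2}$ when $\epsilon_0$ is small.

In both cases $n\le k/2$, and $dGL/4$ is at least the claimed lower bound on $N_1$.

**The box model.** There is an absolute constant $\kappa_1\in(0,1]$ such that, whenever $n\le\kappa_1k$, some $\Gamma\in\{\pm1\}^{k\times n}$ satisfies $\|\Gamma a\|_1\ge\kappa_1k\|a\|_2$ for all $a\in\mathbb R^n$ [Schechtman, 1981]. Comparing support functions gives
$$\{\Gamma^Tw/k:\|w\|_\infty\le1\}\supseteq\kappa_1B_2.$$

Take $r=d-1$ if $d\le10$, and $r=5$ otherwise. Take $h=G^{-1/2}$, with $G$ chosen below. Each row of $Y$ then has Euclidean norm at most $\sqrt{2^{10}+2}\le33$. So there is $W^*\in[-1,1]^{d\times k}$ with $W^*\Gamma/k=\kappa_1Y/33$. Set
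$$\phi_\psi=(\mathbf 1+\Gamma\psi)/(2k)\in[0,1/k]^k.$$
Value gaps in the MDP are $\kappa_1/132$ times those in the menu, so we use $\alpha=132\epsilon/\kappa_1$.

Define the nonincreasing function
$$L(G)=\Big\lfloor\log_{16}\min\big\{\alpha^{-1/5},\,1/(24\alpha\sqrt G)\big\}\Big\rfloor.$$
Let $G$ be the largest positive integer satisfying
$$G\le\kappa_1k/4,\qquad G\le(384\alpha)^{-2},\qquad G\,L(G)\le(\kappa_2/\alpha)^{r/2},$$
and put $L=L(G)$. For suitable $k_0$ and $\epsilon_0$, such a $G$ exists, $L\ge1$, and $n\le\kappa_1k$. Hence Lemma 6 applies. By maximality, $G+1$ violates one of the three conditions.

- If it violates the first, then $G=\Theta(k)$. The quantity $1/(24\alpha\sqrt G)$ is at least $16$ and is $\Theta(1/(\epsilon\sqrt k))$. So $L=\Omega(\log(1+1/(k\epsilon^2)))$.
- If it violates the second, then $GL=\Omega(\epsilon^{-2})$, and $\epsilon^{-2}\ge k\ln(1+1/(k\epsilon^2))$.
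- If it violates the third, then $2GL\ge(G+1)\,L(G+1)>(\kappa_2/\alpha)^{r/2}$. Since $r\le9$, this is $\Omega(\epsilon^{-(d-1)/2})$ when $d\le10$, and $\Omega(\epsilon^{-2})$ otherwise.

In every case $dGL/4$ is at least an absolute constant times $\min\{dk\log(1+1/(k\epsilon^2)),\ \epsilon^{-(d-1)/2}\}$. ∎
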